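# A Tight Hardness Threshold for Covariance-Blending Beamformers with Time-Varying Steering Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The universal switching beamformer blends Capon weights from many covariance estimates in order to track the best piecewise-stationary covariance model in hindsight. Its analysis keeps the steering vector fixed. This paper determines how much of such a guarantee can survive when the steering vector changes arbitrarily between snapshots. The oracle ranges over covariance models whose Capon weights have squared norm at most a fixed $A>1$ in every look direction. A blend of exponentially many models still has logarithmic regret. For polynomial-time blends, whose models and blend weights are chosen before the current steering vector is seen, the best worst-case ratio of output power to oracle power is exactly $A$, unless NP = RP. The ratio is measured up to a term polynomial in the array size and sublinear in the record length, and the blended models may have condition numbers up to exponential size. A recursion on a single matrix attains it. Beamformers that are not blends reach ratio $1+\varepsilon$ on $N$ sensors at an additive cost of $N^{O(\log(1/\varepsilon))}$ per segment. Under the noisy XOR hypothesis, polynomial-time methods need an exponent of this order. A two-sensor example shows that the switching beamformer itself, when re-steered, has no finite ratio.

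**Index Terms:** Adaptive beamforming, time-varying steering vectors, white-noise gain, sequential prediction, hardness of approximation.

## I. Introduction

An adaptive beamformer combines a description of the environment with a description of the desired source. In the Capon beamformer [2], these are a covariance matrix and a steering vector. Because they enter separately, one covariance model can be steered wherever the source happens to be. Robustness is commonly enforced by limiting the norm of the resulting weights, which protects the white-noise gain [3].

When the environment changes, it is unclear which covariance estimate to use. Mittal, Corey, Buck, and Singer [1] address this with the universal switching beamformer (USB). Building on [4], [5], it blends Capon weights from all reset times according to their past output power, and its benchmark is the best piecewise-constant sequence of covariance models. Their signal model admits an adaptively estimated relative transfer function as the steering vector, but their derivation holds that vector constant. In that case each covariance model yields a single weight vector, and logarithmic regret is available in polynomial time by standard methods [6]. Once the steering vector moves, each model yields a nonlinear rule for producing weights, and those methods no longer apply.

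Earlier lower bounds for related problems are statistical. They concern linear prediction and change points [7], [8], or finite training with a fixed look direction [9], and they allow the excess loss per snapshot to vanish. The closest analogue of the results below is in single-neuron regression, where a convex surrogate approximates the squared error within the ratio of the activation's extreme slopes [10], [11]. That theory does not cover the Capon output, whose denominator is also learned. No earlier upper or lower bound for the covariance oracle under time-varying steering is known to the author.

This paper shows that the obstacle is computational and finds its exact size for the architecture of [1]. Let the oracle's weights have squared norm at most $A$ in every direction. Theorem 1 gives an efficient recursion whose output power is at most $A$ times the oracle's, up to a sublinear term. Theorem 2 shows that, unless NP = RP, no efficient blend of covariance models achieves a smaller factor on all arrays and scenes. This holds however the models are fitted and weighted from past data. Each decibel of white-noise gain that the oracle may give up therefore costs an efficient blend one decibel of output power in the worst case.

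The lower bound starts from Smooth Label Cover [12] and uses the consistency equations of [13], [14]. The new ingredients are a reduction from arbitrary blends to mixtures of diagonal models, pairs of snapshots that enforce an equation on the individual members of a mixture, and an objective that makes the Kantorovich inequality tight. Theorems 3 and 4 then treat general beamformers, using polynomial lifting as in [15] and an average-case assumption as in [16]. The lower bounds use steering vectors that vary freely, and they say nothing against the fixed-direction setting of [1].

## II. Signal Model

Signals are real, as in [1], and the array has $N\ge2$ sensors. A *scene* is a sequence $(\nu_t,x_t)$, $t=1,\dots,n$, of steering vectors and snapshots in $\mathbb R^N$ with $\|\nu_t\|=1$ and $\|x_t\|\le1$. A beamformer sees the past and $\nu_t$, then chooses $w_t$ with $w_t^T\nu_t=1$. Its output and cumulative power are
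$$z_t=w_t^Tx_t,\qquad L_n=\sum_{t=1}^n z_t^2 .$$

A covariance model is represented by its inverse $P\succ0$. Its Capon weight is
$$w_P(\nu)=\frac{P\nu}{\nu^TP\nu}.$$
Fix a rational $A>1$, which plays the role of $A_w$ in [1], and put
$$\beta=\sqrt{1-1/A},\qquad \mathcal P_A=\{P=P^T:(1-\beta)I\preceq P\preceq(1+\beta)I\}.$$

Up to scale, $\mathcal P_A$ consists exactly of the models with $\|w_P(\nu)\|^2\le A$ for all unit $\nu$. This is the classical Kantorovich inequality. To see it, scale $P$ to have extreme eigenvalues $1\pm b$. Then $P^2\preceq 2P-(1-b^2)I$, and with $u=\nu^TP\nu$,
$$\|w_P(\nu)\|^2\le\frac{2u-(1-b^2)}{u^2}\le\frac1{1-b^2}.\tag{1}$$
Equality holds when $\nu$ lies in the span of two extreme eigenvectors and $u=1-b^2$.

The oracle's power is
$$L^*_{n,k}=\min\sum_{t=1}^n\big(w_{P_t}(\nu_t)^Tx_t\big)^2,$$
where the minimum is over sequences in $\mathcal P_A$ with at most $k$ switches. A beamformer *has ratio $r$* if there are constants $C,\delta>0$ such that
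$$\mathbb E L_n\le rL^*_{n,0}+CN^Cn^{1-\delta}\tag{2}$$
for all $N$, $n$, and scenes. The expectation is over its own randomness. Only $k=0$ is required in (2), which strengthens the lower bounds.

A *blend* is a beamformer that, before seeing $\nu_t$, lists matrices $P_{t,s}\succ0$ and probabilities $\mu_{t,s}$, and then uses
$$w_t=\sum_s\mu_{t,s}\,w_{P_{t,s}}(\nu_t).\tag{3}$$
The list may depend on the past in any way, and its matrices need not belong to $\mathcal P_A$.

A beamformer is *efficient* if it is a possibly randomized algorithm that is given $N$ and $n$ and runs in time polynomial in $N$, $n$, and the input word length. An *efficient blend* must also keep its condition numbers below $2^{\mathrm{poly}(N,n)}$. This last condition is used only to control rounding. The USB weight formula of [1], with fixed diagonal loading and every state steered to $\nu_t$, is an efficient blend. Its reset state is $P=I$.

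## III. Blending with a Moving Look Direction

### A. Deriving an Upper Bound

Without a limit on computation, the mixture method of [1] extends directly.

Suppose $w^T\nu=1$, $\|w\|^2\le A$, and $z=w^Tx$. Write $w=\nu+w_\perp$, and let $x_\perp$ be the part of $x$ orthogonal to $\nu$. Then $x-z\nu=x_\perp-(w_\perp^Tx_\perp)\nu$, so
$$\|x-z\nu\|^2\le1+\|w_\perp\|^2\le A.\tag{4}$$
If $P,P'\in\mathcal P_A$ have outputs $z,z'$, then
$$z'-z=\frac{(x-z\nu)^T(P'-P)\nu}{\nu^TP'\nu}.$$
Since $1/(1-\beta)\le2A$, it follows that $|z'^2-z^2|\le4A^2\|P'-P\|$ in operator norm.

By the usual volume bound, $\mathcal P_A$ contains a $1/(An)$-net of size $M\le(1+2An)^{N^2}$. Restricting the oracle to this net costs at most $4A$.

Define a prior on paths through the net by choosing uniformly the number of switches, then their times, and then the models. A path with at most $k$ switches has prior probability at least $(nM)^{-(k+1)}$. Weight each path by its prior times $\exp(-L/2A)$, where $L$ is its past power. Since $\exp(-z^2/2A)$ is concave on $z^2\le A$, Jensen's inequality at each step gives
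$$\exp(-L_n/2A)\ge\sum_{\text{paths}}\Pr(\text{path})\exp(-L_{\text{path}}/2A).$$
Keeping only the best path proves the following.

**Proposition 1.** *A blend of at most $(1+2An)^{N^2}$ models satisfies, on every scene and for every $k$,*
$$L_n\le L^*_{n,k}+2A(k+1)\big[N^2\ln(1+2An)+\ln n\big]+4A .$$

### B. Constructing a Sequential Algorithm

The squared Capon output is not convex in $P$. The recursion below uses a linear function of $P$ in its place.

Given a distortionless weight $w_t$ with $\|w_t\|^2\le A$, define
$$g_t=z_t(x_t-z_t\nu_t).$$
Then $g_t^Tw_t=0$, and (4) gives $\|g_t\|^2\le Az_t^2$. If $w^*$ is another distortionless weight, with output $z_t^*$, then for every real $c$,
$$-2c\,g_t^Tw^*=2cz_t^2-2cz_tz_t^*\ge\big[1-(1-c)^2\big]z_t^2-(z_t^*)^2.\tag{5}$$

Start from $P_1=I$, use $w_t=w_{P_t}(\nu_t)$, and update with a step size $\eta>0$:
$$P_{t+1}=\Pi\Big(P_t-\frac\eta2\big(g_t\nu_t^T+\nu_tg_t^T\big)\Big).\tag{6}$$
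Here $\Pi$ clips eigenvalues to $[1-\beta,1+\beta]$, which is the Frobenius projection onto $\mathcal P_A$.

The analysis uses the squared-distance potential from worst-case bounds for LMS [17]. For $P\in\mathcal P_A$, one has $P\nu_t=c\,w_P(\nu_t)$ with $|1-c|\le\beta$. Also $g_t^TP_t\nu_t=0$. Hence (5) gives
$$\begin{aligned}
\|P_t-P\|_F^2-\|P_{t+1}-P\|_F^2&\ge-2\eta\,g_t^TP\nu_t-\eta^2\|g_t\|^2\\
&\ge\eta\big[(1-\beta^2-\eta A)z_t^2-(z_t^*)^2\big].
\end{aligned}\tag{7}$$
The squared Frobenius diameter of $\mathcal P_A$ is at most $4N$. Summing (7) within each oracle segment yields
$$\Big(\frac1A-\eta A\Big)L_n\le L^*_{n,k}+\frac{4N(k+1)}\eta .\tag{8}$$
Finally, bound $\eta AL_n$ by $\eta A^2n$ and take $\eta=2A^{-1}\sqrt{N/n}$.

**Theorem 1.** *With this step size, recursion (6) keeps $\|w_t\|^2\le A$ and satisfies, on every scene and for every $k$,*
$$L_n\le A\,L^*_{n,k}+2A^2(k+2)\sqrt{Nn}.$$

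The recursion stores one matrix and performs one eigendecomposition per snapshot. Working to polynomially many bits adds an exponentially small error to (7). It is therefore an efficient blend with ratio $A$.

## IV. Deriving a Lower Bound

### A. The Strategy

Suppose an efficient blend has ratio $r$, where without loss of generality $1\le r<A$. It will be used to solve an NP-hard problem with one-sided error.

The construction follows the equality case of (1). If the NP-hard instance is satisfiable, a model with diagonal entries $1\pm\beta$, averaging $1/A$, nulls a family of test snapshots. If the instance is far from satisfiable, nulling those snapshots forces the relevant entries to concentrate near $1/A$. A second family of snapshots separates these two situations by a factor approaching $A$.

Lowering $A$ slightly only increases $L^*_{n,0}$, so $\beta$ may be assumed rational. Fix a rational $\rho\in(0,1/8)$ with $r/A\le(1-4\rho)^2$, and set
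$$\epsilon=\frac{\rho}{2A},\qquad K=\frac4\beta,\qquad \zeta=\Big(\frac{\epsilon^3}{6K}\Big)^2 .$$

An instance of *Smooth Label Cover* consists of a regular graph on a vertex set $V$ and maps $\pi_{e,v}:[J]\to[J']$, one for each edge $e$ and endpoint $v$. A labeling $\ell:V\to[J]$ satisfies $e=uv$ if $\pi_{e,u}(\ell(u))=\pi_{e,v}(\ell(v))$. The following result is from [13], in the form given in [14, Thm. 2.1].

*For every $\zeta>0$ there are constants $J,J'$ such that it is NP-hard to distinguish instances in which some labeling satisfies every edge (YES) from instances in which every labeling satisfies less than a $\zeta$ fraction (NO). This holds for instances in which, for every vertex $v$ and labels $i\ne i'$,*
$$\Pr_{e\ni v}\big[\pi_{e,v}(i)=\pi_{e,v}(i')\big]\le\zeta.\tag{9}$$

### B. Reducing a Blend to Diagonal Models

Divide the array into subarrays of $d$ sensors, indexed by a finite set $\mathcal I$. A *test* is a function of a positive vector $p\in\mathbb R^{\mathcal I}$, specified by coefficients as
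$$T(p)=\frac{\sum_i c_i\alpha_ip_i}{\sum_i\alpha_ip_i},\qquad \alpha_i\ge0,\quad\alpha\ne0,\quad|c_i|\le1 .$$
To *present* this test, draw independent standard Gaussian vectors $\gamma_i\in\mathbb R^d$ and set
$$\tilde\nu=(\sqrt{\alpha_i}\,\gamma_i)_i,\qquad \tilde x=(c_i\sqrt{\alpha_i}\,\gamma_i)_i,\qquad (\nu,x)=(\tilde\nu,\tilde x)/\|\tilde\nu\| .$$
Then $\|\nu\|=1$ and $\|x\|\le1$. The output of a model $P$ is $z=\tilde x^TP\tilde\nu/\tilde\nu^TP\tilde\nu$.

**Lemma 1.**

*(i) Let $P\succ0$ be arbitrary. Draw $y\sim\mathcal N(0,P)$ and put $p_i=\|y_i\|^2$, where $y_i$ is the part of $y$ on subarray $i$. For every test, $\mathbb Ez=\mathbb E\,T(p)$.*

*(ii) If $P=\mathrm{diag}(p_iI_d)$ for a fixed positive vector $p$, then $\mathbb Ez^2\le T(p)^2+6/\sqrt d$.*

*Proof.* Part (i) uses the standard representation of the logarithm of a Euclidean norm as an average of logarithms of linear forms; see [18]. Take $y$ independent of the $\gamma_i$, and let $u_s=\tilde\nu+s\tilde x$ for $|s|\le1/2$.

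Given the $\gamma_i$, the scalar $y^Tu_s$ is a centered Gaussian with variance $u_s^TPu_s$. Given $y$, it is a centered Gaussian with variance $\sum_i\alpha_i(1+sc_i)^2p_i$. The variable $\ln[(y^Tu_s)^2]$ is integrable. Computing its mean in both ways and cancelling a common constant gives
$$\mathbb E\ln(u_s^TPu_s)=\mathbb E\ln\sum_i\alpha_i(1+sc_i)^2p_i .$$
The derivatives of the two integrands in $s$ are bounded in absolute value by $4\,\mathrm{cond}(P)$ and $4$. Differentiating at $s=0$ proves (i).

For (ii), put $\chi_i=\|\gamma_i\|^2/d$ and $\bar\alpha_i=\alpha_ip_i/\sum_l\alpha_lp_l$. Then $z=\sum_i\bar\alpha_i\chi_ic_i/\sum_i\bar\alpha_i\chi_i$ lies in $[-1,1]$, and
$$z-T(p)=\sum_i\bar\alpha_i(\chi_i-1)(c_i-z).$$
Since $\chi_i$ has mean $1$ and variance $2/d$, one gets $\mathbb E|z-T(p)|\le2\sqrt{2/d}$. The claim follows from $z^2-T(p)^2\le2|z-T(p)|$. ∎

The law of $p$ in (i) does not depend on the test. The mean responses of a blend to all tests are therefore those of a single random positive vector.

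### C. Encoding the Instance

Take $\mathcal I=\{0\}\cup\{(v,S):v\in V,\ S\subseteq[J]\}$. For positive $p$, define
$$f_v(S)=\frac{p_{v,S}/p_0-(1-\beta)}{2\beta},\qquad b_v(i)=f_v(\{i\}).$$
Consider the following equations, for all $v$, $S$, edges $e=uv$, and $l\in[J']$:
$$f_v(S)=\sum_{i\in S}b_v(i),\tag{10}$$
$$\sum_i b_v(i)=1,\tag{11}$$
$$\sum_{i:\,\pi_{e,u}(i)=l}b_u(i)=\sum_{i:\,\pi_{e,v}(i)=l}b_v(i).\tag{12}$$
For each equation, $p_0$ times the left side minus the right side is a linear form $H(p)$. Let $h$ be the number of equations, and let $\Lambda\ge1$ be an integer bounding the absolute values of all coefficients of these forms.

#### 1) Constraint tests

Put $Z(p)=2\Lambda\sum_ip_i$ and
$$T_H^\pm=\frac{H}{Z\pm H}.$$
These are valid tests, because every denominator coefficient is at least $\Lambda$. They satisfy
$$T_H^--T_H^+=\frac{2H^2}{Z^2-H^2}\ge\frac{2H^2}{Z^2}.\tag{13}$$
The right side is nonnegative, so violations by different members of a blend cannot cancel in both tests.

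#### 2) Objective tests

For $u\ge0$, let
$$\psi(u)=\frac{2u-1/A}{u+\epsilon},\qquad T_{v,S}(p)=\epsilon\,\psi(p_{v,S}/p_0)=\frac{2\epsilon p_{v,S}-\epsilon p_0/A}{p_{v,S}+\epsilon p_0}.$$
These are valid tests because $\epsilon\le1/2$ and $A>1$. Draw $v$ uniformly, and put each label in $S$ independently with probability $\theta=(1-\beta)/2$. Define
$$\Psi(p)=\mathbb E_{v,S}\,\psi(p_{v,S}/p_0).$$
The choice of $\theta$ gives $1-\beta+2\beta\theta=1/A$.

#### 3) YES instances

Given a satisfying labeling $\ell$, set $p_0^*=1$. Set $p^*_{v,S}=1+\beta$ if $\ell(v)\in S$, and $p^*_{v,S}=1-\beta$ otherwise. Equations (10)–(12) hold, so every constraint test vanishes at $p^*$.

At $u=1\pm\beta$ one has $2u-1/A=u^2$, and hence $\psi(u)^2\le u^2=2u-1/A$. The mean of $p^*_{v,S}$ is $1/A$, so
$$\mathbb E_{v,S}\,T_{v,S}(p^*)^2\le\epsilon^2/A.\tag{14}$$

#### 4) NO instances

Put $\tau=\zeta/(12|\mathcal I|)$.

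**Lemma 2.** *In a NO instance, every positive $p$ with $|H(p)|\le\tau\|p\|_1$ for all $H$ satisfies $\Psi(p)\ge1-\rho$.*

*Proof.* Adding the forms of (10) at $S$ and $S^c$ to the form of (11) gives $(p_{v,S}+p_{v,S^c}-2p_0)/(2\beta)$. Every coordinate of $p$ is therefore at most $2p_0+6\tau\|p\|_1$. Summing gives $\|p\|_1\le4|\mathcal I|p_0$, so each of (10)–(12) holds to within $\zeta$.

Positivity of $p$ gives $f_v(S)>-(1-\beta)/(2\beta)$. Apply (10) to the set where $b_v$ is negative, and combine it with (11). This yields
$$\|b_v\|_1\le1/\beta+3\zeta\le K .$$

Label the vertices independently, giving $v$ the label $i$ with probability at least $|b_v(i)|/K$. An edge $e=uv$ is satisfied with probability at least
$$\frac1{K^2}\sum_i|b_u(i)|\sum_{i':\,\pi_{e,v}(i')=\pi_{e,u}(i)}|b_v(i')| .$$
By (12), the inner sum is at least
$$|b_u(i)|-\zeta-\sum_{i'\ne i:\ \pi_{e,u}(i')=\pi_{e,u}(i)}|b_u(i')| .$$
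Average over a uniform vertex $u$ and a uniform edge at $u$. By regularity this is a uniform edge, so (9) and the NO condition give
$$\zeta\ge K^{-2}\big(\mathbb E_u\|b_u\|_2^2-\zeta K-\zeta K^2\big).$$
Thus $\mathbb E_u\|b_u\|_2^2\le3K^2\zeta$.

Next, $p_{v,S}/p_0-1/A=2\beta(f_v(S)-\theta)$. By (10) and (11), $f_v(S)-\theta$ is within $3\zeta/2$ of $\sum_ib_v(i)(\mathbf 1_{i\in S}-\theta)$. This sum has mean zero and variance at most $\|b_v\|_2^2/4$. Consequently
$$\mathbb E_{v,S}\,|p_{v,S}/p_0-1/A|\le3\zeta+K\sqrt{3\zeta}\le3K\sqrt\zeta=\epsilon^3/2 .$$
On $u\ge0$ the function $\psi$ is $2/\epsilon^2$-Lipschitz, and $\psi(1/A)=1/(1+\epsilon A)$. Hence $\Psi(p)\ge1-\epsilon A-\epsilon\ge1-\rho$. ∎

### D. The Lower Bound

#### 1) The scene

Let
$$\omega=\Big(\frac{\rho^2\tau^2}{96\Lambda^2h}\Big)^2 .$$
At each time, independently, present a random objective test with probability $\omega$. Otherwise present one of the $2h$ constraint tests, chosen uniformly.

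In a YES instance, $\mathrm{diag}(p_i^*I_d)$ belongs to $\mathcal P_A$. By (2), (14), and Lemma 1(ii),
$$\frac{\mathbb EL_n}n\le r\Big(\frac{\omega\epsilon^2}A+\frac6{\sqrt d}\Big)+CN^Cn^{-\delta}\le\omega\epsilon^2(1-3\rho)^2.\tag{15}$$
The last inequality holds, with an inverse-polynomial margin, once $d$ and then $n$ are large enough. Since $1/\omega$ is polynomial in the instance size, $d$, $N=d|\mathcal I|$, and $n$ can all be taken polynomial.

#### 2) Decoding the blend

Choose $t$ uniformly from $[n]$ and run the blend until it produces its list for time $t$. Draw $P$ from that list with probabilities $\mu_{t,s}$, and draw $p$ from $P$ as in Lemma 1(i). Accept if
$$|H(p)|\le\tau\|p\|_1\ \text{ for all }H\qquad\text{and}\qquad\Psi(p)<1-\rho.\tag{16}$$
By Lemma 2, a NO instance is never accepted.

Consider a YES instance, and write $\bar T=\mathbb E\,T(p)$. The list at time $t$ is independent of the test presented at that time and of its Gaussian vectors. By Lemma 1(i), the mean of $z_t$ given that the test is $T$ equals $\bar T$. Jensen's inequality gives
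$$\frac{\mathbb EL_n}n\ge\omega\epsilon^2\big(\mathbb E\Psi(p)\big)^2+\frac{1-\omega}{2h}\sum_{H,\pm}(\bar T_H^\pm)^2.\tag{17}$$

Comparing the first term with (15) gives $\mathbb E\Psi(p)\le1-3\rho$. Also $\Psi\ge\psi(0)=-2/\rho$. Markov's inequality for $\Psi+2/\rho$ then yields
$$\Pr[\Psi(p)\le1-2\rho]\ge\rho^2/3 .$$

Comparing the second term with (15) shows that the average of $(\bar T_H^\pm)^2$ is at most $\omega$. Hence $\sum_{H,\pm}|\bar T_H^\pm|\le2h\sqrt\omega$, and (13) gives
$$\sum_H\mathbb E\frac{H(p)^2}{\|p\|_1^2}\le4\Lambda^2h\sqrt\omega .$$
The probability that some $|H(p)|$ exceeds $\tau\|p\|_1/2$ is therefore at most $16\Lambda^2h\sqrt\omega/\tau^2=\rho^2/6$.

With probability at least $\rho^2/6$, both conditions in (16) hold with room to spare. A constant number of repetitions accepts a YES instance with probability at least $1/2$.

#### 3) Finite precision

The Gaussian vectors are sampled to polynomially many bits. The blend is run on a nearby rational scene, to which (2) applies, and its list remains independent of the current draw.

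A model's output is bounded by $\mathrm{cond}(P)$ and is $O(\mathrm{cond}(P)^2)$-Lipschitz in $(\nu,x)$. With enough bits, rounding changes (15) and (17) by exponentially small amounts, which the margin in (15) absorbs. The slack in (16) absorbs the rounding of $p$ to a positive rational vector. Test (16) is evaluated exactly, so the error remains one-sided.

Smooth Label Cover is thus decided in randomized polynomial time with one-sided error, which proves the main result.

**Theorem 2.** *Fix $A>1$. Unless NP = RP, no efficient blend has ratio $r<A$. Together with Theorem 1, the least ratio of an efficient blend is then exactly $A$.*

The hard scenes are independent and identically distributed over time, and the competing model is diagonal. The difficulty comes from the dependence between each snapshot and its steering vector.

## V. Beamformers That Are Not Blends

Theorem 2 uses the fact that the list in (3) is fixed before $\nu_t$ arrives. This section determines what is gained by dropping that requirement.

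### A. Constructing a Lifted Algorithm

The factor $A$ entered (7) because the scalar $c$ in (5) could differ from $1$ by $\beta$. A truncated geometric series reduces this difference.

Fix an integer $j\ge1$, and let $\phi_t=\nu_t^{\otimes(2j-1)}$, a unit vector. For $P\in\mathcal P_A$, define the $N\times N^{2j-1}$ matrix
$$\Theta_P=P\otimes\sum_{l=0}^{j-1}\Big[\mathrm{vec}(I-P)^{\otimes l}\otimes\mathrm{vec}(I)^{\otimes(j-1-l)}\Big]^T .$$
Then $\|\Theta_P\|_F\le2jN^{j/2}$. With $u=\nu_t^TP\nu_t$,
$$\Theta_P\phi_t=P\nu_t\sum_{l<j}(1-u)^l=\big[1-(1-u)^j\big]\,w_P(\nu_t).\tag{18}$$

Start from $\Theta=0$ and perform three steps at each time.

1. Project $\Theta$ onto the closed convex set on which $v=\Theta\phi_t$ satisfies $\nu_t^Tv\ge1-\beta^j$ and $\|v\|\le\sqrt A\,\nu_t^Tv$.
2. Use $w_t=v/(\nu_t^Tv)$, observe $x_t$, and form $g_t$.
3. Replace $\Theta$ by the projection of $\Theta-\eta g_t\phi_t^T$ onto the Frobenius ball of radius $2jN^{j/2}$.

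The first projection changes only the action of $\Theta$ on $\phi_t$. It reduces to a two-dimensional projection in a plane containing $\nu_t$ and $\Theta\phi_t$.

Both convex sets contain every $\Theta_P$, so neither projection increases the distance to it. By (18), the calculation (7) now applies to $\|\Theta-\Theta_P\|_F^2$ with $|1-c|\le\beta^j$. At the start of any segment, this squared distance is at most $16j^2N^j$.

**Theorem 3.** *For fixed $j\ge1$ and $\eta>0$, this beamformer uses $O(N^{2j})$ arithmetic operations per snapshot and keeps $\|w_t\|^2\le A$. On every scene and for every $k$,*
$$(1-\beta^{2j}-\eta A)L_n\le L^*_{n,k}+\frac{16j^2N^j(k+1)}\eta .$$

For $0<\varepsilon\le1/2$, take $\eta A=\varepsilon/4$ and the least $j$ with $\beta^{2j}\le\varepsilon/4$. Then, with constants depending on $A$,
$$L_n\le(1+\varepsilon)L^*_{n,k}+(k+1)N^{O(\log(1/\varepsilon))}.\tag{19}$$

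### B. Deriving a Lower Bound on the Exponent

The converse rests on a standard but unproved average-case assumption; see [19] for an early form and [20] for evidence.

*Noisy XOR hypothesis.* Fix $q\ge3$ and $0<s<q/2$. Draw a uniform secret $\sigma\in\{\pm1\}^m$ and $n=\lfloor m^s\rfloor$ independent uniform $q$-tuples of distinct indices. In the *planted* case, each tuple is labeled by the product of its secret signs, flipped independently with probability $1/4$. In the *null* case, the labels are independent fair signs. No randomized polynomial-time algorithm distinguishes the two cases with advantage bounded away from zero as $m\to\infty$.

#### 1) The scene

Take $N=2m+1$, with orthonormal basis $e_0$ and $e_{i,\pm1}$, and let $\kappa=0.4(\beta/\mathrm e)^q$. Given a tuple $(i_1,\dots,i_q)$ with label $\ell$, draw independent fair signs $a_1,\dots,a_q$. Put $\lambda=\ell\prod_la_l$ and
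$$\nu=\frac{e_0+\sum_le_{i_l,a_l}}{\sqrt{q+1}},\qquad b=\frac{qe_0-\sum_le_{i_l,a_l}}{\sqrt{q(q+1)}},\qquad x=\frac{\nu-\kappa\lambda b}{\sqrt{1+\kappa^2}} .$$
The vectors $\nu$ and $b$ are orthonormal, so $\|x\|=1$. For any beamformer, with $u_t=\kappa\,b_t^Tw_t$,
$$Q:=(1+\kappa^2)L_n=\sum_t(1-\lambda_tu_t)^2 .$$

#### 2) The null case

Each $\lambda_t$ is a fair sign independent of the past and of $u_t$. Since $\cosh u\le\exp(u^2/2)$, one has $\mathbb E\exp((n-Q)/2)\le1$. Therefore
$$\Pr\big[Q\le n(1-\kappa^2/8)\big]\le\exp(-\kappa^2n/16).\tag{20}$$

#### 3) The planted case

Let $P\in\mathcal P_A$ be diagonal, with entry $1$ at $e_0$ and entry $1-\beta a\sigma_i$ at $e_{i,a}$. The signs $\xi_l=a_l\sigma_{i_l}$ are independent and fair. With $\xi=\frac\beta{q+1}\sum_l\xi_l$, direct calculation gives
$$Y:=b^Tw_P(\nu)=\frac{\xi}{\sqrt q\,(1-\xi)} .$$
Since $1-\xi\ge1/(q+1)$ and $\mathbb E\xi^2=\beta^2q/(q+1)^2$, one has $\mathbb EY^2\le1$.

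Expand $\xi/(1-\xi)$ in powers of $\xi$. Every power has nonnegative correlation with $\prod_l\xi_l$. Keeping only the $q$th power and using $q!\ge\sqrt{2\pi q}\,(q/\mathrm e)^q$ gives
$$\mathbb E[\lambda Y]\ge\frac{q!}{2\sqrt q}\Big(\frac\beta{q+1}\Big)^q\ge\frac{\sqrt{2\pi}}{2\mathrm e}\Big(\frac\beta{\mathrm e}\Big)^q>\kappa .$$
Thus $(1+\kappa^2)\,\mathbb EL^*_{n,0}\le n(1-\kappa^2)$. The strict inequality leaves room to replace the finitely many irrational constants in the scene by nearby rationals.

#### 4) The bound

Suppose a beamformer guarantees, on all scenes of this size,
$$\mathbb EL_n\le(1+\kappa^2/2)L^*_{n,0}+\kappa^2n/8.\tag{21}$$
In the planted case it then has $\mathbb EQ\le n(1-\kappa^2/4)$. By Markov's inequality, the event in (20) has probability at least $\kappa^2/8$. Testing for that event distinguishes the two cases with constant advantage.

**Theorem 4.** *Assume the noisy XOR hypothesis. Fix $A>1$, $q\ge3$, and $0<s<q/2$. No efficient beamformer satisfies (21) on all scenes with $N=2m+1$ and $n=\lfloor m^s\rfloor$ for all large $m$.*

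Two consequences follow under the same hypothesis. First, no efficient beamformer has ratio $1$: take $s>C/\delta$ in (2) and $q>2s$. Second, suppose an efficient beamformer guarantees $\mathbb EL_n\le(1+\varepsilon)L^*_{n,0}+O(N^a)$. Then $a\ge q/2$ for every $q\ge3$ with $0.08(\beta/\mathrm e)^{2q}\ge\varepsilon$, so
$$a\ge\frac{\ln(1/\varepsilon)}{4\ln(\mathrm e/\beta)}-O(1).$$
The exponent in (19) is therefore optimal up to a factor depending on $A$.

## VI. Demonstrative Example

Sample covariances fall short of the ratio $A$ on two sensors, with no complexity assumption. At odd times let
$$x_t=(1,0)^T,\qquad\nu_t=(\beta,1)^T/\sqrt{1+\beta^2},$$
and at even times exchange the two coordinates of both vectors. The model
$$P=\begin{pmatrix}1&-\beta\\-\beta&1\end{pmatrix}\in\mathcal P_A$$
satisfies $x_t^TP\nu_t=0$ at every time, so $L^*_{n,0}=0$.

At an odd time $t$, any window ending at $t-1$ contains at least as many snapshots on the second sensor as on the first. Its loaded inverse covariance is $\mathrm{diag}(p_1,p_2)$ with $p_1\ge p_2$. The same holds for the reset state. It also holds for dominant mode rejection with an averaged noise floor, which in two dimensions either keeps the matrix or replaces it by a multiple of $I$.

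Writing $\nu_t=(\nu^{(1)},\nu^{(2)})^T$, every such state has output
$$\frac{p_1\nu^{(1)}}{p_1(\nu^{(1)})^2+p_2(\nu^{(2)})^2}\ge\nu^{(1)}=\frac\beta{\sqrt{1+\beta^2}} .$$
Even times are symmetric. Every blend of these states, including the re-steered USB, therefore has
$$L_n\ge\frac{\beta^2}{1+\beta^2}\,n,$$
and so has no finite ratio. On the same scene, recursion (6) with $\eta=1/(2A^2)$ has $L_n\le32A^3$ for every $n$, by (8).

## VII. Conclusion

With an arbitrarily varying steering vector, logarithmic regret against the covariance oracle remains possible with unlimited computation. The re-steered USB has no finite ratio to that oracle. A different covariance recursion improves the ratio to $A$, and no efficient blend improves it further unless NP = RP. Other efficient beamformers can approach ratio one, but under the noisy XOR hypothesis their additive cost is a power of $N$ that grows as they do.

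The hardness results concern worst-case real-valued scenes on growing arrays. They leave open whether slow motion, or steering vectors confined to a plane-wave manifold, restores efficient logarithmic regret. The exact constant in the exponent of (19) is also open.
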